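\documentclass[10pt]{article}
\usepackage[a4paper,left=30mm,top=35mm,body={155mm,235mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Almost Sure Convergence for a Stochastic Sequential
Quadratic Programming Method with Robust Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Qiu and Kungurtsev for a
stochastic SQP method: under the extended Mangasarian--Fromovitz constraint
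qualification, almost every realization with bounded gradient estimates, or just
bounded penalty parameters, has a Karush--Kuhn--Tucker accumulation point. The
proof looks at long runs of accurate iterations and needs no variance condition.
Two examples show that the accompanying claims, that the penalty parameter is
almost surely bounded and that the expected complexity is $O(1/\varepsilon)$, are
false under the original assumptions. Corrected versions of both are proved.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ f(x)=\E[F(x,\xi)]\qquad\text{s.t.}\qquad h(x)=0,\quad c(x)\le0,
\end{equation}
with smooth $f:\R^n\to\R$, $h:\R^n\to\R^{m_1}$ and $c:\R^n\to\R^{m_2}$. The
constraints are known exactly, whereas $f$ and $\nabla f$ are seen only through
random and possibly biased estimates.

Sequential quadratic programming (SQP) was adapted to the equality constrained case
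by Berahas et al.\ \cite{BCRZ}, and Na et al.\ \cite{NAK} treated inequalities by an
active set strategy. Qiu and Kungurtsev \cite{QK} combined the always feasible
subproblems of Burke and Han \cite{BH} with the stochastic line search of Paquette
and Scheinberg \cite{PS}. Their main result \cite[Corollary 3.28]{QK}, obtained in
the regime of bounded gradient estimates and penalty parameters, is that a
stationarity residual almost surely has lower limit zero. Their argument goes through
a sensitivity analysis of a linear program, a six-case estimate of the expected
decrease of a potential function, and the renewal-reward theorem of \cite{BCMS}.

We know of no other proof for this algorithm. For related methods, Berahas, Xie and
Zhou \cite{BXZ} obtain high probability bounds with equality constraints, Scheinberg
and Xie \cite{SX} allow corrupted gradients and heavy-tailed function noise without
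constraints, and Fang et al.\ \cite{FKNDL} prove almost sure convergence of an
interior-point method. Like \cite{PS,QK}, these analyses limit the harm done by
inaccurate function values through a moment or tail condition.

The observation made here is that, when the iterates are bounded, this harm need not
be limited at all. The proof has three steps.
\begin{enumerate}[(a)]
\item The step size does not tend to zero, because a fair random walk does not tend
to $-\infty$.
\item Hence there are arbitrarily long runs of consecutive accurate iterations, all
starting with a step size above one positive level.
\item Along such a run the method is a descent method for a bounded merit function.
A long run therefore contains a short SQP direction, and so a nearly stationary
point.
\end{enumerate}
Step (a) is the argument of Bandeira, Scheinberg and Vicente \cite{BSV}, also used in
\cite{PS}. Counting successful steps, as in (c), is standard; see \cite{CS}. Step (b)
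is the Borel--Cantelli principle familiar from random search \cite{SW}. What we add
is its use in place of the whole expected decrease analysis. We obtain the conclusion
of \cite[Corollary 3.28]{QK} without the variance condition and without the
problem-dependent lower bound on the accuracy probability. Apart from Lagrange
multipliers for a quadratic program, only two textbook facts from probability are
quoted.

Two further claims of \cite{QK} are not recovered as stated, because they are false.
Theorem 3.30 there asserts that the penalty parameter is almost surely bounded, which
would make the convergence result unconditional. In fact, with positive probability,
the parameter can diverge while the iterates converge to a nonstationary point. So
the boundedness hypothesis must stay. The complexity bound of
\cite[Theorem 3.27]{QK} also fails, even with bounded estimates. We prove each claim
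under a corrected sampling requirement.

Section~\ref{sec:det} collects three deterministic lemmas. Section~\ref{sec:sto}
proves the main result, Theorem~\ref{thm:main}, and then the two corrected claims.
The counterexamples are in Section~\ref{sec:ex}, and Section~\ref{sec:conc} has
closing remarks. The proof of the main result is complete at the end of
Section~\ref{sec:main}.

\medskip\noindent\emph{Notation}

We abbreviate $f(x_k)$ to $f_k$, and likewise for other functions of $x$. The columns
of $\nabla h$ and $\nabla c$ are the constraint gradients, $\|\cdot\|$ is the
Euclidean norm, and $\one_A$ is the indicator of an event $A$.

\section{The Robust Deterministic Subproblems}\label{sec:det}
The linearized infeasibility, the infeasibility and the merit function are
\begin{gather*}
\ell(x,d)=\max\bigl\{\|h(x)+\nabla h(x)^Td\|_\infty,\
\|\max\{c(x)+\nabla c(x)^Td,0\}\|_\infty\bigr\},\\
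\phi(x)=\ell(x,0),\qquad \Psi(x;\rho)=f(x)+\rho\phi(x).
\end{gather*}
Note that $\ell$ is convex in $d$. Fix $\kappa_u>0$ and
$0<2\sigma_u<\beta_l<\beta_u$. At a point $x$ the method first computes
\begin{equation}\label{eq:lp}
y(x)=\min\bigl\{\ell(x,p):\ \|p\|_\infty\le\min\{\sigma_u,\kappa_u\phi(x)\}\bigr\},
\qquad \Delta_\phi(x)=\phi(x)-y(x)\ge0 .
\end{equation}
Given a vector $g$, a positive definite $H$ and $\beta\in[\beta_l,\beta_u]$, the
direction $d$ then solves
\begin{equation}\label{eq:qp}
\min_d\ g^Td+\tfrac12d^THd\qquad\text{s.t.}\qquad
\ell(x,d)\le y(x),\quad\|d\|_\infty\le\beta .
\end{equation}
These constraints are linear inequalities, and any minimizer $p$ of \eqref{eq:lp}
satisfies them. Stationarity is measured in \cite{QK} by $\phi^2+\chi^2$, where
\begin{equation}\label{eq:chi}
\chi(x)=\max\bigl\{-\nabla f(x)^Tt:\ \nabla h(x)^Tt=0,\ \nabla c(x)^Tt\le0,\
\|t\|_\infty\le\beta_l/2\bigr\}.
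\end{equation}

\begin{definition}
\begin{enumerate}[(1)]
\item We call $x$ a Karush--Kuhn--Tucker (KKT) point if $\phi(x)=0$ and
$\nabla f(x)+\nabla h(x)\lambda+\nabla c(x)\mu=0$ for some $\lambda$ and some
$\mu\ge0$ with $\mu^Tc(x)=0$.
\item The extended Mangasarian--Fromovitz constraint qualification (eMFCQ) holds at
$x$ if $\nabla h(x)$ has full column rank and some $z$ satisfies $\nabla h(x)^Tz=0$
and $\nabla c_i(x)^Tz<0$ whenever $c_i(x)\ge0$.
\end{enumerate}
\end{definition}

The following assumption is in force throughout.

\begin{assumption}\label{ass:smooth}
A compact set $\Omega$ contains the iterates and the segments joining them to their
trial points. The functions $f,h_i,c_i$ are continuously differentiable, with
gradients that are $L$-Lipschitz on $\Omega$. All matrices $H$ are symmetric with
$2\eta I\preceq H\preceq M_HI$, where $\eta>0$.
\end{assumption}

The lemmas of this section are of a standard kind, cf.\ \cite{BH}. The first is a
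version of \cite[Lemma 3.14]{QK} that also covers feasible points.

\begin{lemma}\label{lem:cq}
If the eMFCQ holds on a compact set $\mathcal K\subset\Omega$, then there is $\tau>0$
such that $\Delta_\phi(x)\ge\tau\phi(x)$ for all $x$ in a neighborhood of
$\mathcal K$.
\end{lemma}
\begin{proof}
By compactness we may take $\mathcal K=\{\tilde x\}$, and only points with
$\phi(x)>0$ matter. Let $z$ be given by the eMFCQ at $\tilde x$, and let
$\mathcal A=\{i:c_i(\tilde x)\ge0\}$. Near $\tilde x$ put
$R=\nabla h(\nabla h^T\nabla h)^{-1}$ and
\[
w=-Rh/\phi+s\,(z-R\nabla h^Tz),
\]
with all functions evaluated at $x$. The first term is bounded near $\tilde x$, and
the vector in parentheses tends to $z$ as $x\to\tilde x$. So for a large fixed $s$,
on a small neighborhood of $\tilde x$, the vector $w$ is bounded,
$\nabla h^Tw=-h/\phi$, and $\nabla c_i^Tw\le-1$ for $i\in\mathcal A$. Shrink the
neighborhood so that the $c_i$ with $i\notin\mathcal A$ stay below a negative
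constant. For a small fixed $\tau\in(0,1)$, the vector $p=\tau\phi w$ is then
admissible in \eqref{eq:lp} and
\[
h+\nabla h^Tp=(1-\tau)h,\qquad
c_i+\nabla c_i^Tp\le(1-\tau)\phi\ \ (i\in\mathcal A),\qquad
c_i+\nabla c_i^Tp<0\ \ (i\notin\mathcal A).
\]
Thus $y(x)\le(1-\tau)\phi(x)$.
\end{proof}

\begin{lemma}\label{lem:qp}
There is a constant $C$ such that, for all $x\in\Omega$ and all $g,H,\beta$, the
solution $d$ of \eqref{eq:qp} satisfies
\begin{enumerate}[(i)]
\item $\Delta_\phi(x)\le C\|d\|$;
\item $g^Td+\frac12d^THd\le C(1+\|g\|)\phi(x)$;
\item $\chi(x)\le C(\|d\|+\|g-\nabla f(x)\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\Delta_\phi(x)\le\ell(x,0)-\ell(x,d)$, and the constraint gradients are
bounded on $\Omega$.

(ii) The left side is at most $g^Tp+\frac12p^THp$ for a minimizer $p$ of
\eqref{eq:lp}, and $\|p\|_\infty\le\min\{\sigma_u,\kappa_u\phi(x)\}$.

(iii) Since $\chi$ is bounded on $\Omega$, we may suppose $\|d\|_\infty\le\beta_l/2$.
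If $t$ is feasible in \eqref{eq:chi}, then $d+t$ is feasible in \eqref{eq:qp}, so
$(g+Hd)^Tt\ge0$ by the optimality of $d$. Hence
$-\nabla f(x)^Tt\le(g-\nabla f(x)+Hd)^Tt$, and $t$ is bounded.
\end{proof}

Since \eqref{eq:chi} also restricts $t$ by the inactive constraints, $\phi=\chi=0$
does not by itself imply the KKT conditions. We therefore prove both conclusions.

\begin{lemma}\label{lem:kkt}
Let $d_k$ solve \eqref{eq:qp} with data $x_k\in\Omega$, $g_k,H_k,\beta_k$. Suppose
that $d_k\to0$, $g_k-\nabla f_k\to0$ and $x_k\to\tilde x$, where the eMFCQ holds at
$\tilde x$. Then $\phi_k^2+\chi_k^2\to0$ and $\tilde x$ is a KKT point.
\end{lemma}
\begin{proof}
Lemmas \ref{lem:cq} and \ref{lem:qp} give $\phi_k\to0$ and $\chi_k\to0$, so
$\tilde x$ is feasible. For large $k$, the bound $\|d\|_\infty\le\beta_k$ is inactive
at $d_k$, and so is the $i$th linearized inequality if $c_i(\tilde x)<0$. Hence
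\[
g_k+H_kd_k+\nabla h_k\lambda_k+\nabla c_k\mu_k=0,\qquad\mu_k\ge0,\qquad
\mu_k^Tc(\tilde x)=0
\]
for some multipliers. If these were unbounded, a normalized subsequence would tend to
some $(\lambda,\mu)\ne0$ with $\nabla h(\tilde x)\lambda+\nabla c(\tilde x)\mu=0$,
$\mu\ge0$ and $\mu^Tc(\tilde x)=0$. Multiplying by $z^T$ gives $\mu=0$, and then
$\lambda=0$ by the rank condition, a contradiction. So the multipliers have an
accumulation point, which satisfies the KKT conditions at $\tilde x$.
\end{proof}

\section{The stochastic method}\label{sec:sto}
\subsection{Algorithm}
Algorithm~\ref{alg} restates \cite[Algorithm 2]{QK}.

\begin{algorithm}[ht]
\caption{The stochastic SQP method of Qiu and Kungurtsev}\label{alg}
\begin{algorithmic}[1]
\State Given $x_0$, $\rho_0>0$, $0<\alpha_0\le\alpha_{\max}$, $\gamma>1$ and
$\theta\in(0,1)$.
\For{$k=0,1,2,\dots$}
\State Draw an estimate $g_k$ of $\nabla f_k$ and solve \eqref{eq:qp} with data
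$x_k,g_k,H_k,\beta_k$ for $d_k$.
\State Put $Q_k=g_k^Td_k+\frac12d_k^TH_kd_k$.
\State If $Q_k\le\rho_k\Delta_\phi(x_k)$, put $\rho_{k+1}=\rho_k$. Otherwise put
$\rho_{k+1}=\max\{Q_k/\Delta_\phi(x_k),2\rho_k\}$.
\State Draw estimates $f_k^0$ of $f_k$ and $f_k^s$ of $f(x_k+\alpha_kd_k)$.
\State If \eqref{eq:test} holds (\emph{success}), put $x_{k+1}=x_k+\alpha_kd_k$ and
$\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$.
\State Otherwise (\emph{failure}), put $x_{k+1}=x_k$ and
$\alpha_{k+1}=\alpha_k/\gamma$.
\EndFor
\end{algorithmic}
\end{algorithm}

The penalty update is well defined: if $\Delta_\phi(x_k)=0$, then $d=0$ is feasible
in \eqref{eq:qp}, so $Q_k\le0$. The update ensures that the predicted reduction
satisfies
\begin{equation}\label{eq:pred}
\Delta_k:=-g_k^Td_k+\rho_{k+1}\Delta_\phi(x_k)\ge\tfrac12d_k^TH_kd_k\ge\eta\|d_k\|^2 .
\end{equation}
The acceptance test is
\begin{equation}\label{eq:test}
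f_k^0-f_k^s+\rho_{k+1}\bigl(\phi_k-\phi(x_k+\alpha_kd_k)\bigr)\ge\theta\alpha_k\Delta_k .
\end{equation}

\begin{assumption}\label{ass:cq}
In every realization, each accumulation point of $\{x_k\}$ satisfies the eMFCQ.
\end{assumption}

\subsection{Random estimates}
Let $\F_k$ be the $\sigma$-algebra of everything that precedes the drawing of $g_k$,
and let $\F_{k+1/2}$ include $g_k$ as well. Write
$e_k=|f_k^0-f_k|+|f_k^s-f(x_k+\alpha_kd_k)|$ and define the events
\[
I_k=\{\|g_k-\nabla f_k\|\le\varepsilon_g\alpha_k\|d_k\|\},\qquad
J_k=\{e_k\le\omega(\alpha_k)\alpha_k\|d_k\|^2\},\qquad G_k=I_k\cap J_k .
\]
Here $\varepsilon_g\ge0$ is arbitrary and $\omega\ge0$ is a nondecreasing function with
\begin{equation}\label{eq:omega}
\kappa:=\theta\eta-\omega(\alpha_{\max})>0,\qquad\omega(0+)<(1-\theta)\eta .
\end{equation}
Iteration $k$ is called \emph{accurate} if $G_k$ occurs.

\begin{assumption}\label{ass:prob}
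There are constants $p_f,p_0^g>0$ and $\F_k$-measurable numbers $p_k^g\ge p_0^g$ such
that $\Prob(I_k\mid\F_k)\ge p_k^g$ and $\Prob(J_k\mid\F_{k+1/2})\ge p_f$.
\end{assumption}

Consequently $\Prob(G_k\mid\F_k)\ge p_fp_k^g\ge\pi:=p_fp_0^g$. The rule that produces
$p_k^g$ plays no role until Section~\ref{sec:unb}.

The function $\omega$ accommodates the two tolerances that appear in \cite{QK}. Each
function error is bounded there by $\varepsilon_f\alpha_k\|d_k\|^2$ in Definition 3.2
and by $\varepsilon_f\alpha_k^2\|d_k\|^2$ in the proof of Lemma 3.17, and the analysis
takes $\varepsilon_f<\theta\eta/4$. That analysis uses both bounds, which is the case
$\omega(\alpha)=2\varepsilon_f\min\{1,\alpha\}$. The first bound alone is covered by
$\omega\equiv2\varepsilon_f$ if $2\varepsilon_f<(1-\theta)\eta$, which is automatic
for $\theta\le2/3$. Some such restriction is needed: for an unconstrained convex $f$
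and $H_k=2\eta I$, errors of size $\varepsilon_f\alpha_k\|d_k\|^2$ with
$\varepsilon_f>(1-\theta)\eta$ can make every step fail.

In addition, \cite{QK} imposes the variance condition
\begin{equation}\label{eq:var}
\E\bigl[|f_k^0-f_k|^2\mid\F_{k+1/2}\bigr]\le\kappa_f^2\alpha_k^2\Delta_k^2,
\qquad\text{and likewise for }f_k^s .
\end{equation}
We do not assume it.

\subsection{Guarantees on accurate iterations}
\begin{lemma}\label{lem:step}
\begin{enumerate}[(i)]
\item A successful iteration reduces $\Psi(\cdot\,;\rho_{k+1})$ by at least
$\theta\eta\alpha_k\|d_k\|^2-e_k$. On $J_k$ this is at least $\kappa\alpha_k\|d_k\|^2$.
\item For each $\bar\rho$ there is $\bar\alpha\in(0,\alpha_{\max}/\gamma]$ such that
every accurate iteration with $\rho_{k+1}\le\bar\rho$ and $\alpha_k\le\bar\alpha$ is
successful.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:pred}, \eqref{eq:test} and \eqref{eq:omega}. For
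(ii), let $\alpha_k\le1$. Taylor's formula, the event $I_k$ and the convexity of
$\ell(x_k,\cdot)$ give
\begin{align*}
f(x_k+\alpha_kd_k)&\le f_k+\alpha_kg_k^Td_k+(\varepsilon_g+\tfrac L2)\alpha_k^2\|d_k\|^2,\\
\phi(x_k+\alpha_kd_k)&\le\ell(x_k,\alpha_kd_k)+\tfrac L2\alpha_k^2\|d_k\|^2
\le\phi_k-\alpha_k\Delta_\phi(x_k)+\tfrac L2\alpha_k^2\|d_k\|^2 .
\end{align*}
On $J_k$, the left side of \eqref{eq:test} is therefore at least
\[
\alpha_k\Delta_k-\Bigl[\omega(\alpha_k)+\bigl(\varepsilon_g+\tfrac L2(1+\bar\rho)\bigr)
\alpha_k\Bigr]\alpha_k\|d_k\|^2 .
\]
For small $\alpha_k$ the bracket is at most $(1-\theta)\eta$, and \eqref{eq:pred}
yields \eqref{eq:test}.
\end{proof}

We quote two facts from \cite[Section 4.3]{Durrett}.
\begin{enumerate}[(P1)]
\item Almost surely, a martingale with uniformly bounded increments either has a
finite limit or is unbounded both above and below.
\item (L\'evy's Borel--Cantelli lemma.) If $\{\mathcal G_j\}$ is a filtration and
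$B_j\in\mathcal G_{j+1}$, then, almost surely, infinitely many $B_j$ occur if and
only if $\sum_j\Prob(B_j\mid\mathcal G_j)=\infty$.
\end{enumerate}
The next lemma contains all the probability needed for the main result. Let
$W_k=\sum_{i<k}(2\cdot\one_{G_i}-1)$.

\begin{lemma}\label{lem:runs}
Under Assumption \ref{ass:prob}, almost every realization has the following
properties.
\begin{enumerate}[(i)]
\item If $p_fp_k^g\ge\frac12$ for all large $k$, then $W_k$ does not tend to $-\infty$.
\item For all integers $m,N\ge1$: if $\alpha_k\ge1/m$ infinitely often, then for
infinitely many $k$ we have $\alpha_k\ge1/m$ and the iterations $k,\dots,k+N-1$ are
all accurate.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The process $W_k-\sum_{i<k}(2\Prob(G_i\mid\F_i)-1)$ is a martingale with bounded
increments, so by (P1) it does not tend to $-\infty$. The subtracted terms are
eventually nonnegative.

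(ii) The event $B_k=\{\alpha_k\ge1/m\}\cap G_k\cap\dots\cap G_{k+N-1}$ lies in
$\F_{k+N}$, and $\Prob(B_k\mid\F_k)\ge\pi^N\one_{\{\alpha_k\ge1/m\}}$. If
$\alpha_k\ge1/m$ infinitely often, then this is so within some residue class of $k$
modulo $N$. Apply (P2) along each class. There are only countably many choices of
$m$, $N$ and the class.
\end{proof}

\subsection{Convergence when the penalty parameter is bounded}\label{sec:main}
\begin{lemma}\label{lem:pen}
Under Assumption \ref{ass:cq}, $\{\rho_k\}$ is bounded in every realization in which
$\{g_k\}$ is bounded.
\end{lemma}
\begin{proof}
Lemma \ref{lem:cq}, applied to the set of accumulation points, gives
$\Delta_\phi(x_k)\ge\tau\phi_k$ for large $k$. By Lemma \ref{lem:qp}(ii), an increase
at such a $k$ requires $\rho_k\tau\phi_k<Q_k\le C(1+\|g_k\|)\phi_k$, and hence
$\rho_k<C(1+\sup_j\|g_j\|)/\tau$. Each increase at least doubles $\rho_k$, so there
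are finitely many.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:smooth}, \ref{ass:cq} and \ref{ass:prob} hold. Consider the
realizations in which $p_fp_k^g\ge\frac12$ for all large $k$ and in which $\{g_k\}$,
or merely $\{\rho_k\}$, is bounded. In almost all of them,
\[
\liminf_{k\to\infty}\ \bigl(\phi(x_k)^2+\chi(x_k)^2\bigr)=0
\]
and a subsequence of $\{x_k\}$ converges to a KKT point of \eqref{eq:prob}.
\end{theorem}
\begin{proof}
Fix such a realization with the properties in Lemma \ref{lem:runs}. By Lemma
\ref{lem:pen} and the doubling rule, $\rho_k$ equals a constant $\bar\rho$ for large
$k$. Take $\bar\alpha$ from Lemma \ref{lem:step}(ii).

Suppose that $\alpha_k\to0$. For large $k$, an accurate iteration then raises
$\log_\gamma\alpha_k$ by $1$, and any other iteration lowers it by at most $1$. So
$W_k-\log_\gamma\alpha_k$ is bounded above and $W_k\to-\infty$, contrary to Lemma
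\ref{lem:runs}(i). Hence $\alpha_k\ge1/m$ infinitely often for some integer $m$,
which we take so large that $1/m\le\bar\alpha/\gamma$.

Let $N$ be given. Lemma \ref{lem:runs}(ii) provides arbitrarily late runs of $N$
accurate iterations that start with step size at least $1/m$. Within such a run only
step sizes above $\bar\alpha$ can fail, so the step size never falls below $1/m$. If
the run has $s$ successes and $N-s$ failures, then
$1/m\le\alpha_{\max}\gamma^{2s-N}$, that is,
$s\ge\frac12(N-\log_\gamma(m\alpha_{\max}))$. Summing Lemma \ref{lem:step}(i) over
the run gives
\[
\frac{\kappa}{2m}\bigl(N-\log_\gamma(m\alpha_{\max})\bigr)
\min_{k\text{ in the run}}\|d_k\|^2
\le\max_\Omega\Psi(\cdot\,;\bar\rho)-\min_\Omega\Psi(\cdot\,;\bar\rho).
\]
As $N$ is arbitrary, $d_k\to0$ along a subsequence of accurate iterations. On it,
$\|g_k-\nabla f_k\|\le\varepsilon_g\alpha_{\max}\|d_k\|\to0$. Pass to a further
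subsequence on which $x_k$ converges, and apply Lemma \ref{lem:kkt}.
\end{proof}

The threshold $\frac12$ is the one required in \cite[Section 3.7]{QK}. Since the proof
treats one realization at a time, $\Omega$, $L$, $M_H$ and the bound on $g_k$ or
$\rho_k$ may all depend on the realization.

\subsection{A corrected convergence rate}
Let $r_k=\phi_k^2+\chi_k^2$ and $T_\varepsilon=\inf\{k:r_k<\varepsilon\}$. A rate
does require control of the inaccurate function values. Condition \eqref{eq:var}
fails to provide it, because an inaccurate gradient can inflate $\Delta_k$; see
Section~\ref{sec:ex1}. We use instead
\begin{equation}\label{eq:noise}
\E[\one_{J_k^c}e_k\mid\F_k]\le\delta\alpha_kr_k\qquad\text{on }\{k<T_\varepsilon\}.
\end{equation}
By the Cauchy--Schwarz inequality, this holds with $\delta=2\kappa_f\sqrt{1-p_f}$ if
$\Delta_k$ in \eqref{eq:var} is replaced by $r_k$, or by the known number
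$\varepsilon$. The variance condition of \cite{PS} similarly involves the true
gradient.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:smooth} and \ref{ass:prob} hold with $\pi>\frac12$. Suppose
that $\rho_k\le\bar\rho$ and $\Delta_\phi(x_k)\ge\tau\phi_k$ for all $k$, where
$\tau>0$, and that $\Omega$ and all constants are deterministic. There are
$\delta,C'>0$, independent of $\varepsilon$, $p_f$ and $p_k^g$, such that
\eqref{eq:noise} implies
\[
\E[T_\varepsilon]\le\frac{C'}{2\pi-1}\Bigl(1+\frac1\varepsilon\Bigr).
\]
\end{theorem}
By Lemma \ref{lem:cq} and the proof of Lemma \ref{lem:pen}, such $\tau$ and
$\bar\rho$ exist if the eMFCQ holds on $\Omega$ and the $g_k$ are uniformly bounded.
\begin{proof}
Let $D_k$ be the event that iteration $k$ is accurate and successful. Put
\[
U_k=\alpha_kr_k\one_{\{k<T_\varepsilon\}},\qquad
A_K=\E\sum_{k<K}U_k,\qquad A_K'=\E\sum_{k<K}U_k\one_{D_k}.
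\]
We bound each of these sums by the other. Following a classical device (cf.\
\cite{BGN}), rescale the merit function to
$V_k=(f_k-\min_\Omega f)/\rho_k+\phi_k\ge0$, which an increase of $\rho_k$ cannot
raise. On $I_k$, Lemma \ref{lem:qp} bounds $r_k$ by a constant times $\|d_k\|^2$. So
Lemma \ref{lem:step}(i) gives
$V_k-V_{k+1}\ge C_1\alpha_kr_k\one_{D_k}-\one_{J_k^c}e_k/\rho_0$ for a constant
$C_1>0$. Summing over $k<\min\{K,T_\varepsilon\}$ and using \eqref{eq:noise}, we get
\begin{equation}\label{eq:AB}
C_1A_K'\le V_0+\delta A_K/\rho_0 .
\end{equation}
Next fix $N$ with $\gamma^{1-N}\alpha_{\max}\le\bar\alpha$. Given $\F_k$, the
iterations $k,\dots,k+N-1$ are all accurate with probability at least $2^{-N}$. In
that case one of them succeeds, by Lemma \ref{lem:step}(ii). The first to do so, say
$j$, has $x_j=x_k$ and $U_j\ge\gamma^{-N}U_k$. Thus
$\E U_k\le(2\gamma)^N\E\sum_{j=k}^{k+N-1}U_j\one_{D_j}$. As the $U_j$ are uniformly
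bounded, $A_K\le C_2(A_K'+1)$ for a constant $C_2$. With $\delta=C_1\rho_0/(2C_2)$,
inequality \eqref{eq:AB} now gives $A_K\le C_3:=2C_2(V_0/C_1+1)$. Hence
$\E\sum_{k<T_\varepsilon}\alpha_k\le C_3/\varepsilon$.

Finally, considering $\alpha_k\le\bar\alpha$ and $\alpha_k>\bar\alpha$ separately, we
see that
\[
2\cdot\one_{G_k}-1\le\log_\gamma(\alpha_{k+1}/\alpha_k)+2\alpha_k/\bar\alpha .
\]
Summing over $k<\min\{K,T_\varepsilon\}$ and taking expectations yields
\[
(2\pi-1)\,\E\min\{K,T_\varepsilon\}\le\log_\gamma(\alpha_{\max}/\alpha_0)
+2C_3/(\bar\alpha\varepsilon).
\]
Let $K\to\infty$.
\end{proof}

\subsection{Excluding an unbounded penalty parameter}\label{sec:unb}
In \cite{QK}, $p_k^g$ is governed by a threshold $\zeta_k$ and an increasing sequence
$a_j\in[p_0^g,1)$ with $\sum_j(1-a_j)<\infty$. On the $j$th occasion that
$\|g_k\|>\zeta_k$, the threshold is raised and $p_{k+1}^g=a_j$. At other iterations
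both are unchanged. This does not keep $g_k$ bounded, since $1-a_j$ bounds the chance
of an outlier in a single trial, and the number of trials at level $a_j$ is
unlimited. Advancing the sequence at every iteration, so that $p_k^g=a_k$ for
$k\ge1$, does suffice.

\begin{corollary}
Let Assumptions \ref{ass:smooth}, \ref{ass:cq} and \ref{ass:prob} hold with
$p_f>\frac12$ and $\sum_k(1-p_k^g)<\infty$ almost surely. Then, with probability one,
$\{\rho_k\}$ is bounded and the conclusions of Theorem \ref{thm:main} hold.
\end{corollary}
\begin{proof}
By (P2), $I_k$ holds for all large $k$. Since $\|d_k\|_\infty\le\beta_u$, the
sequence $\{g_k\}$ is bounded. Also $p_fp_k^g\to p_f>\frac12$. Apply Lemma
\ref{lem:pen} and Theorem \ref{thm:main}.
\end{proof}

\section{Counterexamples}\label{sec:ex}
Both examples satisfy Assumptions \ref{ass:smooth}, \ref{ass:cq} and \ref{ass:prob}
as well as \eqref{eq:var}, and they use the rule of \cite{QK} for $p_k^g$ with
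$\zeta_0>1$. The constants $p_f,p_0^g\in(0,1)$ and $\kappa_f>0$ are arbitrary, and
$\gamma=2$, $\theta=\frac12$. The estimates are biased, as those assumptions permit.

\subsection{Bounded estimates with exponential complexity}\label{sec:ex1}
Take $f(x)=x^4/4$ on $\R$ with no constraints. (Adding a second variable that is
constrained to be zero and starts at zero changes nothing.) Let $H_k=1$,
$\beta_l=2$, $x_0=\frac14$, $\alpha_0=\frac18$, $\alpha_{\max}=\frac14$ and
$q=\min\{1-p_0^g,1-p_f,\kappa_f^2\}$.

All estimates are exact, with the following exception. If $x_k<\frac14$ and
$\alpha_k=\frac14$, then with probability $q$ we return $g_k=-1$, so that
$d_k=\Delta_k=1$. Given this, with probability $q$ we return $f_k^s=f_k-\frac18$,
which makes the step succeed and gives $x_{k+1}\ge\frac14$. The error in $f_k^s$ is
at most $\frac18+\frac1{64}\le\alpha_k\Delta_k$, so \eqref{eq:var} holds. The
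iterates stay in $(0,\frac12]$, $|g_k|\le1$, the sequences $\rho_k$ and $p_k^g$ are
constant, and $r_k=x_k^6$.

Exact iterations always succeed, because $f''\le1$ on $[0,\frac12]$. So one of any two
consecutive step sizes equals $\frac14$. Therefore, given $\F_k$,
\begin{equation}\label{eq:kick}
\max\{x_k,x_{k+1},x_{k+2}\}\ge\tfrac14\quad\text{with probability at least }q^2 .
\end{equation}
An exact iteration maps $x$ to $x(1-\alpha x^2)$, which increases $x^{-2}$ by at most
$2\alpha/(1-\alpha x^2)^2<1$. Other iterations do not increase $x^{-2}$. Let
$\varepsilon=(2N+17)^{-3}$. If $T_\varepsilon=t$, then $x_t^{-2}>2N+17$, so $t>2N$
and $x_{t-2N},\dots,x_t$ are all below $\frac14$. By \eqref{eq:kick},
$\Prob(T_\varepsilon=t)\le(1-q^2)^N$ for every $t$. Thus $T_\varepsilon$ exceeds
$\frac12(1-q^2)^{-N}$ with probability at least $\frac12$, and
\[
\E[T_\varepsilon]\ge\tfrac14(1-q^2)^{-N}.
\]
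This is exponential in $\varepsilon^{-1/3}$, so the $O(1/\varepsilon)$ bound of
\cite[Theorem 3.27]{QK} fails. The gap is in the proof of \cite[Theorem 3.25]{QK},
where the indicator of success is taken out of a conditional expectation given the
past. Moreover, by \eqref{eq:kick}, almost surely $x_k\ge\frac14$ infinitely often.
So the lower limit in Theorem \ref{thm:main} cannot be replaced by a limit, even
under \eqref{eq:var}.

\subsection{An unbounded penalty parameter and a nonstationary limit}
Write $x=(u,v)\in\R^2$, let $b(u)=\min\{1,\max\{0,2-u\}\}$, and take
\[
f(x)=-\int_0^ub(t)\,dt,\qquad h(x)=v-u^2,\qquad
H_k=\operatorname{diag}(1,0)+\nabla h_k\nabla h_k^T .
\]
There are no inequalities, and the eMFCQ holds everywhere. Let $\kappa_u=1$,
$\sigma_u=3$, $\beta_l=8$, $\alpha_0=\frac1{32}$ and $\alpha_{\max}=\frac1{16}$. Put
\[
t_j=2^{-j-5},\qquad z_j=\sum_{i\ge j}\frac{t_i^2}{(1-t_j)\cdots(1-t_i)},\qquad
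x_0=(0,z_0).
\]
Then $z_{j+1}=(1-t_j)z_j-t_j^2$ and
$0<z_j\le\frac{16}{15}\cdot\frac43t_j^2\le\frac32t_j^2$.

Function values are exact, and $g_k=\nabla f_k-\Lambda_k\nabla h_k$ with
$\Lambda_k\ge0$ chosen below. Suppose that $0\le u\le2$ and $|h|\le3$. Then $y(x)=0$,
and \eqref{eq:qp} has the solution $d=(b,2ub-h)$ whatever $\Lambda_k$ is. Moreover
\[
h(x+\alpha d)=(1-\alpha)h(x)-\alpha^2b^2 .
\]
So a step keeps $u$ in $[0,2]$ and increases $|h|$ by no more than it increases $u$.
By induction, all iterates and trial segments lie in the compact set
$\{0\le u\le2,\ |h|\le z_0+u\}$. Since $\det H_k=1$, Assumption \ref{ass:smooth}
holds.

With conditional probability $p_k^g$ we take $\Lambda_k=0$. Otherwise iteration $k$
is an \emph{outlier}. Choose integers $n_i$ with $a_i^{n_i}\le2^{-i-1}$. At the $i$th
outlier take $\Lambda_k$ so large that $\|g_k\|>\zeta_k$ and, if $h_k>0$, also
$\rho_{k+1}\ge2^{k+n_i+8}$. This is possible because
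$\rho_{k+1}h_k\ge Q_k\ge\Lambda_kh_k-1$. The next outlier comes more than $n_i$
iterations later with probability $a_i^{n_i}$. Hence, with probability at least
$(1-p_0^g)/2$, iteration $0$ is an outlier and, for every $i\ge1$, the $i$th gap is at
most $n_i$. On this event, $\rho_{k+1}\ge2^{k+8}$ as long as $h_0,\dots,h_k>0$.

We claim that on this event, for every $j$,
\[
\alpha_{3j}=t_j,\qquad h_{3j}=z_j,\qquad u_{3j}=t_0+\dots+t_{j-1}<\tfrac1{16}.
\]
This is true for $j=0$; suppose it holds for $j$. At iteration $k=3j$ we have $b=1$,
so the step lowers $f$ by $t_j$ and takes $h$ to $z_{j+1}\in(0,(1-t_j)z_j)$. The merit
function falls by at least $t_j(1+\rho_{k+1}z_j)\ge\alpha_k\Delta_k$, and the step
succeeds. The next two iterations try $\alpha=4t_{j+1}$ and then $\alpha=2t_{j+1}$.
In both cases $z_{j+1}\le\frac38\alpha^2$, so at the trial point
\[
|h|\ge\alpha^2-z_{j+1}\ge z_{j+1}+\alpha^2/4 .
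\]
The merit function would change by at least $\rho_{k+1}\alpha^2/4-\alpha$, which is
positive because $\alpha\ge2^{-k-5}$. Both steps fail, and the claim follows for
$j+1$.

So, with positive probability, $\rho_k\to\infty$ and
$x_k\to(\frac1{16},\frac1{256})$. At this point $\nabla f=(-1,0)$ is not a multiple
of $\nabla h=(-\frac18,1)$, and indeed $\chi_k=4$ for all $k$. This contradicts
\cite[Theorem 3.30]{QK}, and it shows that the boundedness hypothesis cannot be
removed from Theorem \ref{thm:main}.

\section{Conclusions}\label{sec:conc}
With bounded iterates and a bounded penalty parameter, the almost sure convergence
theorem for the method of Qiu and Kungurtsev follows from the deterministic descent
argument, applied to long runs of accurate iterations. The size of the errors at the
other iterations is irrelevant to that theorem. It does matter for the rate and for
the boundedness of the penalty parameter, where the original sampling requirements
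have to be changed. The second example uses very large outliers, and we leave open
which moment conditions on the gradient estimates would give unconditional
convergence under the original rule for $p_k^g$.

\end{document}
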